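\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\LOLP}{\mathsf{LOLP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Economies of Scale in Battery Sharing\\ among Dependent Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deulkar, Nair and Kulkarni showed that $N$ independent Markov generators can share a battery whose size does not grow with $N$, and asked what happens between independence and perfect correlation. We answer this for finite-state Markov generators with positive drift, coupled through weather variables that are dependent across sites and independent across time slots. For every weather law that has a positive density relative to its marginals, we find the best possible bound on the decay rate of the loss of load probability in terms of the standalone decay rates. Our main result concerns Gaussian weather and generators of finitely many types. Let $\kappa$ be the largest eigenvalue of the correlation matrix $\Sigma$. When $\tr(\Sigma^2)/(N\kappa)\to0$, a deterministic optimization problem gives the battery size for a loss of load target $\epsilon$ with error $o(\kappa\log(1/\epsilon))$, uniformly over all $\epsilon$. Consider identical generators on a square grid that run a deficit in a sustained calm, with correlations decreasing monotonically like $(\mathrm{distance})^{-\alpha}$. As $\epsilon\to0$, their storage per unit of $\log(1/\epsilon)$ is of order $1$, $\log N$ or $N^{1-\alpha/2}$, according as $\alpha>2$, $\alpha=2$ or $\alpha<2$. We identify the leading constant in the last two cases.
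\end{abstract}

\section{Introduction}

A renewable generator that promises a reliable supply needs storage, and storage is expensive. Generators at different sites can lower this cost by sharing one battery, since a shortfall at one site is often offset by a surplus at another. The saving depends on how strongly the weather ties the sites together.

Deulkar, Nair and Kulkarni \cite{DNK} settled the case of no ties at all. For $N$ independent Markov users with positive drift, they showed that the loss of load probability ($\LOLP$) decays exponentially in the battery size, at a rate $\lambda$ no smaller than the smallest standalone rate $\lambda_i$. A small target $\epsilon$ therefore needs a battery of size about $\beta\log(1/\epsilon)$, where $\beta=1/\lambda$ is bounded in $N$. For perfectly correlated users, $\beta$ is proportional to $N$. Their wind data show behavior between these extremes, and they pose the intermediate scaling of weakly dependent users as an open problem. They also point out that their estimate is justified only as $\epsilon\to0$ with $N$ fixed.

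This paper removes both restrictions in a model that contains theirs. Each user is still a finite Markov chain with positive drift. Its transitions respond to a local weather variable, and these variables are dependent across sites and independent across slots. We prove three things.

First, we bound $1/\lambda$ by a quantity determined by the weather law and the standalone rates. The bound is best possible for every nondegenerate weather law (Theorem~\ref{thm:rate}). For independent weather it is the bound of \cite{DNK}. For Gaussian weather with correlation matrix $\Sigma$ it is the largest eigenvalue of $(\Sigma_{ij}/\sqrt{\lambda_i\lambda_j})_{ij}$.

Second, for Gaussian weather and users of finitely many types, we determine the battery size itself (Theorem~\ref{thm:size}, the main result). Shift the mean of the weather over an ellipsoid of radius $\sqrt{2\log(1/\epsilon)}$, and record the largest expected cumulative deficit. This is the required battery size up to $o(\kappa\log(1/\epsilon))$, where $\kappa$ is the largest eigenvalue of $\Sigma$, provided that $\tr(\Sigma^2)/(N\kappa)\to0$. On a grid, this condition holds for every decreasing correlation function that tends to zero and is not summable. The error is uniform in $\epsilon$, so the formula covers the whole passage from needing no battery to the large-battery limit. It involves only products of single-user transition matrices, although the joint chain has exponentially many states.

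Third, we obtain the intermediate scaling laws (Corollaries~\ref{cor:order} and~\ref{cor:exact}). For users on a square grid that run a deficit in a sustained calm, and nonnegative correlations that decrease with distance, $\beta$ is bounded in $N$ if and only if the correlations are summable. For identical users and nonsummable power laws we find the exact asymptotics of $\beta$.

\subsection*{Related literature}

The closest work is \cite{DNK}. Related papers on shared storage treat fairness \cite{CKN} and energy exchange between two batteries \cite{DN}. Koksal, Barry and Sel \cite{KBS} size storage for groups of data center loads using effective bandwidths, and discuss how correlation erodes the gain from grouping.

The existence of the decay rate is classical and does not need independence \cite{Toomey,BigQueues}. Sharper estimates are known for many independent sources \cite{BD95,LM}, and there are nonasymptotic bounds for finite buffers with Markov input \cite{CPR}. Dependent flows are usually handled by H\"older's inequality, which here gives $1/\lambda\le\sum_i1/\lambda_i$ and hence no economy of scale. Refinements use negative dependence \cite{NSC}, copulas \cite{Dong} or, for general sums, dependency graphs \cite{Janson}. We know of no earlier result that determines the buffer requirement of many Markov sources with long-range dependence across sources.

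Several ingredients come from elsewhere. Driving single-site Markov chains by spatially correlated Gaussian variables is the weather model of Wilks \cite{Wilks}. The quantity in Theorem~\ref{thm:rate} encodes the exponents of a Brascamp--Lieb type inequality (see \cite{CC}). Its Gaussian value is due to Chen, Dafnis and Paouris \cite{CDP}, and Theorem~\ref{thm:rate} follows quickly from that theory. The principle that a strongly correlated Gaussian field deviates by shifting its mean appears in Bolthausen and Deuschel \cite{BD93}. Splitting such a field into a global and a local part is a familiar device in percolation \cite{MS}. The new step in Theorem~\ref{thm:size} is to prove this principle for a storage system fed by Markov users, with a general correlation matrix and uniformly in the time horizon and the target. The difficulty is that a shifted user may mix arbitrarily slowly; Lemma~\ref{lem:user} handles it.

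\section{A Worked Example}\label{sec:example}

We illustrate the results before stating them. Place identical turbines on a $\sqrt N\times\sqrt N$ grid. In each slot the sites see standard normal weather variables $\xi_i$, with correlation $(1+t^2)^{-\alpha/2}$ at distance $t$. As in the data study of \cite{DNK}, demand is constant and equals 60\% of mean generation.

\subsection{A turbine that stops in a calm}

Let turbine $i$ generate one unit when $\xi_i>0$ and nothing otherwise, so that its demand is $0.3$. Its standalone rate solves $e^{0.3\lambda_1}+e^{-0.7\lambda_1}=2$, giving $1/\lambda_1\approx0.555$. For $\alpha=2$ we have $\kappa\sim\pi\log N$, and Corollary~\ref{cor:exact} gives
\[
\beta\sim\gamma\pi\log N\approx0.90\log N,\qquad
\gamma=\sup_{z>0}\frac{2(0.3-\Phi(-z))}{z^2}\approx0.286,
\]
where $\Phi$ is the standard normal distribution function.

A common shortcut replaces the total net generation by a Gaussian variable with the same mean and variance. The mean is $0.2N$. The covariances are $\arcsin(\Sigma_{ij})/(2\pi)$, so the variance is asymptotic to $\frac12N\log N$. The shortcut takes $\beta$ to be the variance divided by twice the mean, and returns the wrong value $1.25\log N$.

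\subsection{A turbine that also stops in a storm}

Now let turbine $i$ generate one unit when $|\xi_i|<1$. Its output is an even function of $\xi_i$, so output covariances are $O(\Sigma_{ij}^2)$. For $1<\alpha<2$ they are summable, and the shortcut predicts that $\beta$ is bounded. In fact $\beta$ has order $N^{1-\alpha/2}$. Sites can thus look nearly independent in their ordinary fluctuations and still be dependent in the rare events that empty a battery. This agrees with the observation in \cite{DNK} that stricter targets need wider spacing.

\section{Methods: Battery sizing for dependent users}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector or sequence, $\one$ for the all-ones vector, and $\preceq$ for the positive semidefinite order. The relation $x\sim y$ means $x/y\to1$. Throughout, $L=\log(1/\epsilon)$.

\subsection{Model}

The weather vectors $\xi(k)\in\mathbb R^N$, $k\in\mathbb Z$, are i.i.d.\ with law $\mu$. We assume that $\mu$ is \emph{nondegenerate}: no coordinate is constant, and $\mu$ has a strictly positive density with respect to the product of its marginals.

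The \emph{type} of user $i$ consists of a finite state space $S_i$, a net generation function $r_i:S_i\to\mathbb R$, and a measurable family $Q_i(z)$, $z\in\mathbb R$, of stochastic matrices on $S_i$. Given $\xi(k)$ and the past, the users move independently, user $i$ going from $X_i(k-1)$ to $X_i(k)$ according to $Q_i(\xi_i(k))$. Thus $X_i(\cdot)$ is a Markov chain with matrix $P_i=\E Q_i(\xi_i)$. As in \cite{DNK}, we assume that $P_i$ is irreducible, that its stationary law $\pi_i$ gives a drift $\Delta_i=\sum_s\pi_i(s)r_i(s)>0$, and that the following hold.
\begin{enumerate}
\item[A1.] $P_i(s,s)>0$ for all $s\in S_i$.
\item[A2.] $r_i(s)<0$ for some $s\in S_i$.
\end{enumerate}
Any such $P_i$ can occur, and a product law $\mu$ gives the model of \cite{DNK}.

The joint chain $X=(X_1,\dots,X_N)$ has the same possible transitions as the product of the $P_i$. It is therefore irreducible and aperiodic, and we take it to be stationary. With $r(X)=\sum_ir_i(X_i)$, a battery of size $B\ge0$ evolves as
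\[
b(k+1)=\min\{B,\max\{0,b(k)+r(X(k))\}\}.
\]
The recursion is monotone, and positive drift eventually fills even an empty battery. Hence it has a unique stationary solution, which we use.

\subsection{Loss of load probability}

Define
\[
\LOLP(B)=\Pb[b(0)+r(X(0))<0],\qquad
B(\epsilon)=\inf\{B\ge0:\LOLP(B)\le\epsilon\}.
\]
The cumulative deficits over the last $T$ slots are $U_{i,T}=-\sum_{k=1-T}^0r_i(X_i(k))$ and $U_T=\sum_iU_{i,T}$. They control the loss of load through
\begin{equation}\label{eq:sandwich}
\sup_{T\ge1}\frac{\Pb[U_T>B]}{T}\le\LOLP(B)\le\sum_{T\ge1}\Pb[U_T>B].
\end{equation}
The convex function $\Lambda(\theta)=\lim_TT^{-1}\log\E e^{\theta U_T}$ has a unique positive zero $\lambda$, and
\begin{equation}\label{eq:decay}
\lim_{B\to\infty}\frac{\log\LOLP(B)}{B}=-\lambda,\qquad
\lim_{\epsilon\to0}\frac{B(\epsilon)}{\log(1/\epsilon)}=\frac1\lambda=:\beta.
\end{equation}
These facts are standard, and Section~\ref{sec:standard} contains proofs. We write $\lambda_i$ and $\beta_i=1/\lambda_i$ for the corresponding quantities when user $i$ operates alone.

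\subsection{Decay rate and battery size scaling}

For $w\in(0,\infty)^N$, let $\|w\|_\mu$ be the least $t>0$ such that
\begin{equation}\label{eq:BL}
\E\prod_{i}f_i(\xi_i)^{w_i/t}\le\prod_i\big(\E f_i(\xi_i)\big)^{w_i/t}
\quad\mbox{for all bounded measurable }f_i\ge0.
\end{equation}
H\"older's inequality gives \eqref{eq:BL} for $t=\sum_iw_i$. Testing with a single nonconstant $f_i$ shows that it fails for $t<\max_iw_i$. The least $t$ exists by bounded convergence.

\begin{theorem}\label{thm:rate}
Let $\mu$ be nondegenerate.
\begin{enumerate}
\item[(a)] For all users as above, $\beta\le\|(\beta_1,\dots,\beta_N)\|_\mu$.
\item[(b)] For every $w\in(0,\infty)^N$, the supremum of $\beta$ over users with $\beta_i=w_i$ for all $i$ equals $\|w\|_\mu$.
\item[(c)] If $\mu$ is a product law, then $\|w\|_\mu=\max_iw_i$. If $\mu$ is Gaussian with correlation matrix $\Sigma$, then $\|w\|_\mu$ is the largest eigenvalue of $(\sqrt{w_iw_j}\,\Sigma_{ij})_{ij}$.
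\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rate} describes the worst users for a given weather law. To size the battery for given users, we adopt the following \emph{Gaussian setting} for the rest of this subsection. The weather is $\mathcal N(0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix, and the users' types come from a fixed finite catalogue. Put
\[
\kappa=\mbox{largest eigenvalue of }\Sigma,\qquad \delta=\frac{\tr(\Sigma^2)}{N\kappa}.
\]

Let $P_i[z]=\E Q_i(z+G)$, with $G$ standard normal. An \emph{anomaly} is a real sequence $a=(a(k))_{k\le0}$ with finitely many nonzero terms. Under $\Pb_a$, a user is stationary until the anomaly begins, and its weather in slot $k$ has mean $a(k)$. Its expected deficit is
\[
u_{i,T}(a)=\E_aU_{i,T}=-\sum_{k=1-T}^0\pi_iP_i[a(1-n)]\cdots P_i[a(k)]\,r_i
\]
for any sufficiently large $n$. For a family $h=(h_1,\dots,h_N)$ of anomalies, define the total expected deficit and the energy by
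\[
D_T(h)=\sum_iu_{i,T}(h_i),\qquad \cE(h)=\frac12\sum_kh(k)^\top\Sigma^{-1}h(k).
\]
Finally, with $D_0=0$, let
\[
\cB(L)=\sup\{D_T(h):\ T\ge0,\ \cE(h)\le L\}.
\]

\begin{theorem}\label{thm:size}
In the Gaussian setting the following hold.
\begin{enumerate}
\item[(a)] There are $c,C>0$, depending only on the catalogue, such that $\LOLP(B)\le Ce^{-c(B+N)/\kappa}$ for all $N$, $\Sigma$ and $B\ge0$.
\item[(b)] For every $\eta>0$ there is $\delta_0>0$, depending only on $\eta$ and the catalogue, such that whenever $\delta\le\delta_0$,
\[
\big|B(\epsilon)-\cB(\log(1/\epsilon))\big|\le\eta\,\kappa\log(1/\epsilon)\qquad\mbox{for all }\epsilon\in(0,1).
\]
\end{enumerate}
\end{theorem}

By (a), a fixed target needs no battery once $N/\kappa$ is large. The coefficient $\beta$ describes the opposite regime, of very strict targets, and (b) covers both regimes and everything between them. The condition on $\delta$ cannot be dropped. For the first turbine of Section~\ref{sec:example} and $\Sigma=I$, we have $\cB(L)\le\gamma L$ with $\gamma\approx0.286$, whereas $\beta\approx0.555$.

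Growth of $\beta$ requires that the weather can actually cause a deficit. Let $\Delta_i(z)$ be the stationary drift of the chain $P_i[z]$. The corollaries assume the following for every type.
\begin{enumerate}
\item[A3.] $\limsup_{z\to-\infty}\Delta_i(z)<0$.
\end{enumerate}
By a \emph{grid} we mean users at the points $x_i$ of $\{1,\dots,l\}^2$, with $N=l^2$ and $\Sigma_{ij}=\varrho(|x_i-x_j|)$. Here $\varrho$ is a fixed nonnegative, nonincreasing function for which every such $\Sigma$ is a positive definite correlation matrix. Put $R_l=\sum_{x\in\mathbb Z^2,\,|x|_\infty<l}\varrho(|x|)$.

\begin{corollary}\label{cor:order}
Assume the Gaussian setting and A3. On a grid, $cR_l\le\beta\le CR_l$, with $c,C>0$ depending only on the catalogue. In particular, $\beta$ is bounded in $N$ if and only if $\sum_{x\in\mathbb Z^2}\varrho(|x|)<\infty$.
\end{corollary}

For identical users we drop the index $i$ and define
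\[
\psi(q)=\sup\{u_T(a):T\ge0,\ |a|^2/2\le q\},\qquad \gamma=\limsup_{q\to\infty}\psi(q)/q.
\]
Given $0<\alpha<2$ and $c_1>0$, let $\cK$ be the positive operator on $L^2([0,1]^2)$ with kernel $c_1|x-y|^{-\alpha}$. Let
\[
\Psi(q)=\sup\Big\{\int_{[0,1]^2}u_T\big((\cK^{1/2}g)(x)\big)\,dx:\ T\ge0,\ \frac12\sum_k\|g(k)\|^2\le q\Big\},
\]
where $g=(g(k))_{k\le0}$ ranges over finitely supported sequences in $L^2([0,1]^2)$.

\begin{corollary}\label{cor:exact}
Assume the Gaussian setting, with identical users satisfying A3, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] We have $0<\gamma<\infty$. If $\delta\to0$ and $\one^\top\Sigma\one/N\sim\kappa$, then $\beta\sim\gamma\kappa$. If the rows of each $Q(z)$ are equal, then $\gamma=\sup_{z\ne0}(-2\Delta(z)/z^2)$.
\item[(b)] On a grid with $\varrho(t)\sim c_1t^{-2}$, we have $\beta\sim\pi c_1\gamma\log N$.
\item[(c)] On a grid with $\varrho(t)\sim c_1t^{-\alpha}$ and $0<\alpha<2$, uniformly in $\epsilon\in(0,1)$,
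\[
B(\epsilon)=N\,\Psi(N^{-\alpha/2}L)+o(N^{1-\alpha/2}L).
\]
The limit $\gamma_\alpha=\lim_{q\to\infty}\Psi(q)/q$ exists in $(0,\infty)$, and $\beta\sim\gamma_\alpha N^{1-\alpha/2}$.
\end{enumerate}
\end{corollary}

The remaining subsections contain the proofs.

\subsection{Proof of Theorem~\ref{thm:rate}}

(a) Put $t=\|(\beta_i)\|_\mu$ and $c_i=\beta_i/t\le1$. The matrix $P_i(s,s')e^{-\lambda_ir_i(s')}$ has Perron eigenvalue $1$. Let $v_i>0$ be its right eigenvector, and set $v(s)=\prod_iv_i(s_i)^{c_i}$. Fix a joint state $s$ and define
\[
f_i(z)=\sum_{s'}Q_i(z)(s_i,s')\,e^{-\lambda_ir_i(s')}v_i(s'),
\]
so that $\E f_i(\xi_i)=v_i(s_i)$. Note that $c_i\lambda_i=1/t$. Conditional independence given the weather, concavity of $x\mapsto x^{c_i}$, and \eqref{eq:BL} give
\[
\E\big[e^{-r(X(1))/t}v(X(1))\,\big|\,X(0)=s\big]\le\E\prod_if_i(\xi_i)^{c_i}\le v(s).
\]
Iterating yields $\Lambda(1/t)\le0$. Hence $1/t\le\lambda$, that is, $\beta\le t$.

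(b) Let $0<t<\|w\|_\mu$, and choose functions $f_i$ violating \eqref{eq:BL}. The violation survives small uniform perturbations. We may therefore take each $f_i$ to be strictly positive, finitely valued and not almost surely constant, and then normalize it so that $\E f_i(\xi_i)=1$.

Let $X_i(k)=f_i(\xi_i(k))$, with state space the values of positive probability, and let $r_i(s)=-w_i\log s$. All transitions have positive probability, and some state exceeds $1$, so A1 and A2 hold. Jensen's inequality gives $\Delta_i>0$. Since $\E e^{-r_i(X_i)/w_i}=1$, we have $\beta_i=w_i$. But $\Lambda(1/t)=\log\E\prod_if_i(\xi_i)^{w_i/t}>0$, so $\beta>t$. Together with (a), this proves (b).

(c) For a product law, \eqref{eq:BL} with $t=\max_iw_i$ is Jensen's inequality. For a Gaussian law we use \cite[Theorem~1(i) and Remark~2]{CDP}, which we state here. Let $(W_1,\dots,W_N)$ be a centered Gaussian vector with blocks $W_i$ and covariance $\Gamma=(\Gamma_{ij})$, and let $p_i>0$. Then
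\begin{equation}\label{eq:CDP}
\E\prod_if_i(W_i)\le\prod_i\big(\E f_i(W_i)^{p_i}\big)^{1/p_i}\quad\mbox{for all measurable }f_i\ge0
\end{equation}
if and only if $\Gamma\preceq\diag(p_1\Gamma_{11},\dots,p_N\Gamma_{NN})$. Boundedness of the $f_i$ is immaterial, by monotone convergence. So \eqref{eq:BL} holds exactly when $\Sigma\preceq t\diag(1/w_i)$, which is the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:size}}

Let $M$ be the largest value of $|r_i|$ in the catalogue, and let $\Delta_*$ be the smallest drift. We use the following estimate, proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:user}
For every $\eta\in(0,1]$ there are $\sigma\in(0,1]$ and an integer $K\ge1$ with the following property. For every type in the catalogue, all $T\ge1$ and $n\ge T+K$, every anomaly $a$ supported in $(-n,0]$, and every state $s$,
\[
\log\E_a\big[e^{\pm\sigma(U_{i,T}-u_{i,T}(a))}\,\big|\,X_i(-n)=s\big]\le\sigma\eta\,(T+|a|^2).
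\]
\end{lemma}

\emph{Step 1: Consequences of the lemma.}
Recall the Gibbs inequality $\E_\nu F\le\log\E_{\nu'}e^F+\mathrm{KL}(\nu\|\nu')$. From a common initial state, the joint laws of weather and states under anomalies $a'$ and $a$ have relative entropy $|a'-a|^2/2$. Apply the Gibbs inequality and the lemma, and average over the initial state. This gives
\begin{equation}\label{eq:cont}
|u_{i,T}(a')-u_{i,T}(a)|\le\eta(T+|a|^2)+\frac{|a'-a|^2}{2\sigma}.
\end{equation}
Let $\sigma_0$ be the value of $\sigma$ for $\eta=\min(1,\Delta_*/2)$. Since $u_{i,T}(0)=-\Delta_iT$, and $|h|^2\le2\kappa\cE(h)$ for every family $h$, we obtain
\begin{equation}\label{eq:drift}
u_{i,T}(a)\le-\frac{\Delta_*T}2+\frac{|a|^2}{2\sigma_0},\qquad
D_T(h)\le-\frac{\Delta_*NT}2+\frac{\kappa\cE(h)}{\sigma_0}.
\end{equation}

We also need a decoupling inequality. Suppose that a group of users starts from fixed states at time $-n$. Suppose that their weather on $(-n,0]$ is Gaussian and independent across slots, with arbitrary means and with covariance $\Gamma\preceq p\diag(\Gamma_{ii})$ in each slot, where $p\ge1$. If $F_i$ is a bounded function of the path of user $i$, then
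\begin{equation}\label{eq:decouple}
\log\E\exp\Big(\frac1p\sum_iF_i\Big)\le\frac1p\sum_i\log\E e^{F_i}.
\end{equation}
Indeed, the paths are independent given the weather, and $\E[e^{F_i/p}\mid\xi]\le\E[e^{F_i}\mid\xi_i]^{1/p}$. Now apply \eqref{eq:CDP} to the centered weather paths, whose covariance is $\Gamma\otimes I_n$.

\emph{Step 2: Part (a).}
Put $c_0=\sigma_0\Delta_*/2$ and $C_0=1/(1-e^{-c_0})$. Condition on the state at a time $-n$ with $n$ large. Inequality \eqref{eq:decouple} with $p=\kappa$ and Lemma~\ref{lem:user} with $a=0$ give $\E e^{\sigma_0U_T/\kappa}\le e^{-c_0NT/\kappa}$. As $N/\kappa\ge1$, for every real $T_0\ge0$ we get
\begin{equation}\label{eq:tail}
\sum_{T>T_0}\Pb[U_T>B]\le C_0\exp\Big(-\frac{\sigma_0B+c_0N\max(1,T_0)}{\kappa}\Big).
\end{equation}
Taking $T_0=0$ and using \eqref{eq:sandwich} proves (a).

\emph{Step 3: Reductions for part (b).}
Put $A=2/c_0$. It suffices to prove (b) for $\eta\in(0,1]$ with error $(2A+14)\eta\kappa L$. Take $\sigma$ and $K$ from the lemma, and set $\tau=\eta\sigma/3\le1/3$. Below, ``$\delta$ small'' means small in terms of $\eta$ and the catalogue only. Since $\tr\Sigma^2\ge\max(N,\kappa^2)$,
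\[
\kappa\ge1/\delta\qquad\mbox{and}\qquad N/\kappa\ge1/\delta.
\]
Let $T_*=A\kappa L/N$. By \eqref{eq:drift}, if $\cE(h)\le L$ and $D_T(h)>0$, then $T\le T_*$.

If $T_*<1$, it follows that $\cB(L)=0$. In this case $L<c_0N/(2\kappa)$, so \eqref{eq:tail} gives $\LOLP(0)\le C_0e^{-c_0/(2\delta)}e^{-L}\le\epsilon$ for $\delta$ small. Thus $B(\epsilon)=0$ as well.

From now on let $T_*\ge1$. Then $L\ge1/(A\delta)$, so $L$ is large when $\delta$ is small. Also $T_*\le A\delta L\le L$.

Suppose that $T\le T_*$, $\cE(h)\le2L$ and $0\le\zeta\le3\tau$. Then $NT\le A\kappa L$, $|h|^2\le4\kappa L$ and $\zeta^2/\sigma\le\eta$. Summing \eqref{eq:cont} over the users gives
\begin{equation}\label{eq:scale}
|D_T(h)-D_T((1-\zeta)h)|\le(A+6)\eta\kappa L.
\end{equation}

\emph{Step 4: Upper bound on $B(\epsilon)$.}
Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ and $\Sigma''$ are obtained by replacing each eigenvalue $x$ of $\Sigma$ by $(x-\tau\kappa)^+$ and $\min(x,\tau\kappa)$ respectively. Then
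\[
\nu:=\operatorname{rank}\Sigma'\le\frac{\tr\Sigma^2}{(\tau\kappa)^2}=\frac{\delta N}{\tau^2\kappa},\qquad
\tr\Sigma'\le\frac{\tr\Sigma^2}{\tau\kappa}=\frac{\delta N}{\tau}.
\]
Let $v_i=\Sigma''_{ii}$ and $\cG=\{i:v_i\ge1/2\}$. Since $\sum_i(1-v_i)=\tr\Sigma'$, at most $2\delta N/\tau$ users lie outside $\cG$.

Fix $1\le T\le T_*$ and let $n=T+K$, so that $nN\le(1+K)A\kappa L$. On $(-n,0]$ write $\xi(k)=Y(k)+W(k)$. Here $Y(k)$ and $W(k)$ are centered Gaussian with covariances $\Sigma'$ and $\Sigma''$, and are independent of each other, across slots, and of $X(-n)$. Extend $Y$ by zero to earlier slots.

The variable $2\cE(Y)$ is a sum of $\nu n$ independent squared standard normals with weights at most $1$. Therefore $\E e^{(1-\tau)\cE(Y)}\le\tau^{-\nu n/2}$. We have $\nu n\le\delta(1+K)AL/\tau^2$ and $(1-\tau)(1+3\tau)\ge1+\tau$. For $\delta$ small, Markov's inequality gives
\begin{equation}\label{eq:global}
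\Pb[\cE(Y)>(1+3\tau)L]\le e^{-(1+\tau/2)L}.
\end{equation}

Now condition on $X(-n)$ and on $Y=y$, where $\cE(y)\le(1+3\tau)L\le2L$. The weather path of a user $i\in\cG$ has law $\mathcal N(y_i,v_iI_n)$. Its density with respect to $\mathcal N(y_i,I_n)$ is at most $v_i^{-n/2}\le e^{n(1-v_i)}$. By the lemma, under this conditioning,
\[
\log\E e^{\sigma(U_{i,T}-u_{i,T}(y_i))}\le\sigma\eta(T+|y_i|^2)+n(1-v_i).
\]
Put $p=2\tau\kappa$, which is at least $1$ for $\delta$ small. The restriction of $\Sigma''$ to $\cG$ is $\preceq\tau\kappa I\preceq p\diag(v_i)$. Hence \eqref{eq:decouple} applies to $Z=\sum_{i\in\cG}(U_{i,T}-u_{i,T}(y_i))$ and gives, for $\delta$ small,
\[
\log\E e^{\sigma Z/p}\le\frac1p\Big(\sigma\eta(NT+|y|^2)+\frac{\delta nN}{\tau}\Big)\le\frac\sigma p(A+5)\eta\kappa L.
\]
Since $2Lp/\sigma=\frac43\eta\kappa L$, we have $Z\le(A+7)\eta\kappa L$ except with conditional probability at most $e^{-2L}$.

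The users outside $\cG$ contribute at most $2MT\cdot2\delta N/\tau\le\eta\kappa L$ to $U_T-D_T(y)$, for $\delta$ small. Moreover, $(1-3\tau)y$ has energy at most $L$, so \eqref{eq:scale} gives $D_T(y)\le\cB(L)+(A+6)\eta\kappa L$. Set $B^+=\cB(L)+(2A+14)\eta\kappa L$. Together with \eqref{eq:global}, these bounds show that
\[
\Pb[U_T>B^+]\le e^{-(1+\tau/2)L}+e^{-2L}\qquad(1\le T\le T_*).
\]
By \eqref{eq:tail}, the horizons $T>T_*$ contribute at most $C_0e^{-2L}$ in total. So \eqref{eq:sandwich} yields
\[
\LOLP(B^+)\le Le^{-(1+\tau/2)L}+(L+C_0)e^{-2L}\le e^{-L}
\]
for $L$ large. Thus $B(\epsilon)\le B^+$.

\emph{Step 5: Lower bound on $B(\epsilon)$.}
Let $0\le B<\cB(L)-(2A+9)\eta\kappa L$. Choose $T$ and $h$ with $\cE(h)\le L$ and $D_T(h)>B+(2A+9)\eta\kappa L$. Then $1\le T\le T_*$. Put $g=(1-\tau)h$. By \eqref{eq:scale},
\[
D_T(g)>B+(A+3)\eta\kappa L.
\]
Take $n\ge T+K$ such that $g$ is supported in $(-n,0]$. Let $\Pb_g$ be the law of the system when the weather in slot $k$ is $\mathcal N(g(k),\Sigma)$. Conditioning on $X(-n)$, and using the lemma and \eqref{eq:decouple} with $p=\kappa$, we get
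\[
\log\E_ge^{-\sigma(U_T-D_T(g))/\kappa}\le\frac{\sigma\eta}\kappa(NT+|g|^2)\le\sigma\eta(A+2)L.
\]
Therefore $\Pb_g[U_T\le B]\le e^{-\sigma\eta L}\le1/4$ for $L$ large.

Under $\Pb_g$, the variable $\log(d\Pb_g/d\Pb)$ has mean $\cE(g)\le(1-\tau)L$ and variance $2\cE(g)\le2L$. By Chebyshev's inequality, it exceeds $(1-\tau)L+\sqrt{8L}$ with probability at most $1/4$. Changing measure and using \eqref{eq:sandwich} with $T\le L$, we find
\[
\LOLP(B)\ge\frac1{2L}\,e^{-(1-\tau)L-\sqrt{8L}}>e^{-L}
\]
for $L$ large. Hence $B(\epsilon)\ge\cB(L)-(2A+9)\eta\kappa L$, which completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:user}}\label{sec:lemma}

We drop the index $i$. Under $\Pb_a$ the user is a Markov chain with matrix $P[a(k)]$ in slot $k$. Let $m$ be the largest number of states in the catalogue. Each $P[z]$ is continuous in $z$ and has the same zero entries as $P$. By irreducibility and A1, any product $P[z_1]\cdots P[z_m]$ is strictly positive. By compactness, for each $J>0$ there is $c_J\in(0,1)$ that bounds its entries from below whenever $\sum_jz_j^2\le J$. Such a product contracts total variation distance by the factor $1-c_J$.

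For an interval $I$ of slots, let $V_I=-\sum_{k\in I}r(X(k))$, and let $a_I$ be the restriction of $a$ to $I$. Compare two copies of the chain that are in different states just before $I$. Cut $I$ into blocks of length $m$ and a shorter remainder. Call a block \emph{bad} if the sum of $a(k)^2$ over it exceeds $J$, and \emph{good} otherwise.

There are at most $|a_I|^2/J$ bad blocks. Each of them, and the remainder, contributes at most $2Mm$ to the difference between the two means of $V_I$. Total variation distance never increases, so the $j$th good block contributes at most $2Mm(1-c_J)^{j-1}$. The two means therefore differ by at most
\[
2Mm\big(|a_I|^2/J+1+1/c_J\big).
\]
Take $J=4Mm/\eta$ and an integer $H\ge4Mm(1+1/c_J)/\eta$. The unconditional mean $\E_aV_I$ is an average of conditional means. Writing $|I|$ for the length of $I$, we conclude that for every state $s$ just before $I$,
\begin{equation}\label{eq:forget}
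\big|\E_a[V_I\mid s]-\E_aV_I\big|\le\frac\eta2(|I|+|a_I|^2)\qquad\mbox{if }|I|\ge H.
\end{equation}

Set $\sigma=\min(1,\eta/(2M^2H))$. Since $|V_I|\le M|I|$, Hoeffding's lemma shows that under any conditioning, the log moment generating function of the centered $V_I$ at $\pm\sigma$ is at most
\begin{equation}\label{eq:hoeff}
\sigma^2M^2|I|^2/2\le\sigma\eta|I|/2\qquad\mbox{if }|I|\le2H.
\end{equation}

If $T\ge H$, partition $(-T,0]$ into intervals with lengths in $[H,2H)$. Apply \eqref{eq:forget} and \eqref{eq:hoeff} to each interval, conditionally on its past. Multiplying the resulting bounds proves the lemma in this case.

If $T<H$, by \eqref{eq:hoeff} it suffices to show that
\[
\big|\E_a[U_T\mid X(-n)=s]-u_T(a)\big|\le\frac\eta2(T+|a|^2).
\]
Put $J'=4MH/\eta$. If $|a|^2\ge J'$, the trivial bound $2MT$ is enough. Otherwise every block in $(-n,-T]$ contracts by $1-c_{J'}$, so the left side is at most $2MT(1-c_{J'})^{\lfloor K/m\rfloor}$. This is at most $\eta T/2$ once $K$ is large. \hfill$\blacksquare$

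\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Let $\underline\kappa$ be the smallest row sum of $\Sigma$. In each coordinate, the sorted distances from a site to the $l$ positions are at most $0,1,\dots,l-1$. Since $\varrho$ is nonincreasing, the smallest row sum occurs at a corner. Hence
\begin{equation}\label{eq:rows}
R_l/4\le\underline\kappa\le\kappa\le R_l.
\end{equation}
Theorem~\ref{thm:rate} gives $\beta\le\kappa\max_i\beta_i$, which is the upper bound.

For the lower bound, shift the weather by a fixed nonzero vector $z\in\mathbb R^N$ in each of the last $T$ slots, and call this family $h$. The Gibbs inequality gives $\log\E e^{\lambda U_T}\ge\lambda D_T(h)-\cE(h)$. Divide by $T$, let $T\to\infty$ and use $\Lambda(\lambda)=0$ to get
\[
\beta\ge\frac{-2\sum_i\Delta_i(z_i)}{z^\top\Sigma^{-1}z}.
\]
By A3 there are $z_0<0<d_0$ such that $\Delta_i(x)\le-d_0$ for all $x\le z_0$ and all types. Choose $z=z_0\Sigma\one/\underline\kappa$. Its entries are at most $z_0$, and $z^\top\Sigma^{-1}z\le z_0^2N\kappa/\underline\kappa^2$. Thus $\beta\ge2d_0\underline\kappa^2/(z_0^2\kappa)\ge d_0R_l/(8z_0^2)$.
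\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
(a) By \eqref{eq:drift}, $\psi(q)\le q/\sigma_0$, so $\gamma$ is finite. Anomalies that are constant on the last $T$ slots show, as $T\to\infty$, that $\gamma\ge\sup_{z\neq0}(-2\Delta(z)/z^2)$. This is positive by A3. If the rows of each $Q(z)$ are equal, then $u_T(a)=-\sum_{k=1-T}^0\Delta(a(k))$, which gives the reverse inequality.

Letting $\epsilon\to0$ in Theorem~\ref{thm:size}(b) shows that $\beta=\limsup_{L\to\infty}\cB(L)/L+o(\kappa)$. For each $\eta>0$ there is $C_\eta$ such that $\psi(q)\le(\gamma+\eta)q+C_\eta$ for all $q$. Summing over users gives $\cB(L)\le(\gamma+\eta)\kappa L+C_\eta N$. Hence $\beta\le(\gamma+o(1))\kappa$.

Conversely, let $|a|^2/2\le q$ and $u_T(a)>0$, so that $T=O(q)$ by \eqref{eq:drift}. Put $h(k)=a(k)\Sigma\one/\kappa$. Then $\cE(h)\le qN/\kappa$. Since $0\preceq I-\Sigma/\kappa\preceq I$,
\[
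\sum_i|h_i-a|^2\le|a|^2\,\one^\top(I-\Sigma/\kappa)\one=o(N)\,q.
\]
Sum \eqref{eq:cont} over the users, and let $N\to\infty$ and then $\eta\to0$. This gives $\cB(qN/\kappa)\ge N(\psi(q)-o(1)q)$ uniformly in $q$. Hence $\beta\ge(\gamma-o(1))\kappa$.

(b) On any grid with $\varrho(t)\to0$ and $R_l\to\infty$, we have $\tr\Sigma^2/N\le\sum_{|x|_\infty<l}\varrho(|x|)^2=o(R_l)$. So $\delta\to0$ by \eqref{eq:rows}.

When $\varrho(t)\sim c_1t^{-2}$, every row sum is at most $R_l\sim2\pi c_1\log l=\pi c_1\log N$. The sites at distance at least $l/\log l$ from the boundary have row sums asymptotic to this value, and they include all but $o(N)$ sites. Since $\kappa$ lies between the average and the largest row sum, (a) applies with $\kappa\sim\pi c_1\log N$.

(c) As in (b), $\delta\to0$. By \eqref{eq:rows}, $\kappa$ has order $N^{1-\alpha/2}$. Divide the unit square into $N$ equal cells indexed by the sites. Let $\cK_N$ have kernel $l^\alpha\Sigma_{ij}$ on the product of cells $i$ and $j$. This operator acts as $\Sigma/N^{1-\alpha/2}$ on functions that are constant on cells, and vanishes on their orthogonal complement. Define $\Psi_N$ like $\Psi$, with $\cK_N$ in place of $\cK$. The substitution $h=\cK_N^{1/2}g$ gives
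\[
\cB(L)=N\,\Psi_N(N^{-\alpha/2}L).
\]

The kernels of $\cK_N$ are bounded by a constant times $|x-y|^{-\alpha}$. They converge to the kernel of $\cK$ uniformly on $\{|x-y|\ge t\}$, for each $t>0$. As $\alpha<2$, the Schur test gives $\|\cK_N-\cK\|\to0$. In particular $\cK$ is positive, and $\|\cK_N^{1/2}-\cK^{1/2}\|\to0$.

By \eqref{eq:drift}, only horizons $T=O(q)$ give positive values in the suprema defining $\Psi_N(q)$ and $\Psi(q)$. Integrating \eqref{eq:cont} over the square therefore gives
\[
|\Psi_N(q)-\Psi(q)|\le\big(C\eta+\|\cK_N^{1/2}-\cK^{1/2}\|^2/\sigma\big)\,q,
\]
with $C$ independent of $N$, $q$ and $\eta$. So $\sup_{q>0}|\Psi_N(q)-\Psi(q)|/q\to0$, and Theorem~\ref{thm:size}(b) yields the formula for $B(\epsilon)$.

Divide that formula by $N^{1-\alpha/2}L$ and let $L\to\infty$. The upper and lower limits of $\Psi(q)/q$ are both within $o(1)$ of $\beta/N^{1-\alpha/2}$. They do not depend on $N$, so they coincide, and $\beta/N^{1-\alpha/2}$ converges to their common value. This value is positive and finite by Corollary~\ref{cor:order}.
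\end{proof}

\subsection{Proof of \eqref{eq:sandwich} and \eqref{eq:decay}}\label{sec:standard}

Let $1-T\le0$ be the last time up to $0$ at which the battery is full. No energy is spilled between then and time $0$, so $b(0)+r(X(0))\ge B-U_T$. A loss at time $0$ thus forces $U_T>B$, which gives the upper bound in \eqref{eq:sandwich}. For any $T$, if there is no loss in the slots $1-T,\dots,0$, then $0\le b(1)\le B-U_T$. A union bound and stationarity give the lower bound.

The function $\Lambda(\theta)$ is the logarithm of the Perron eigenvalue of $P(s,s')e^{-\theta r(s')}$, where $P$ is the joint transition matrix \cite[Section~3.1]{DZ}. It is convex and analytic, with $\Lambda(0)=0$ and $\Lambda'(0)=-\sum_i\Delta_i<0$. By A1 and A2, some diagonal entry of that matrix tends to infinity with $\theta$, and hence so does $\Lambda$. Thus $\Lambda$ is strictly convex and has a unique positive zero $\lambda$.

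For $0<\theta<\lambda$ we have $\sum_T\E e^{\theta U_T}<\infty$, so $\LOLP(B)=O(e^{-\theta B})$. In the other direction, let $x=\Lambda'(\lambda)>0$. The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ} gives $\Pb[U_T>xT]\ge e^{-(\lambda x+o(1))T}$. Taking $T=\lceil B/x\rceil$ in \eqref{eq:sandwich} proves the first limit in \eqref{eq:decay}. The second follows, since \eqref{eq:sandwich} also keeps $\LOLP(B)$ away from zero for bounded $B$. \hfill$\blacksquare$

\section{Concluding Remarks}

For Gaussian weather on a grid, the bounded storage requirement found in \cite{DNK} survives exactly when the correlations are summable, under the assumptions of Corollary~\ref{cor:order}. When they are not summable but tend to zero, a deterministic calculation over regional weather anomalies sizes the battery. The mean and variance of the total output do not suffice for this calculation.

Several questions remain. For summable correlations we have the order of $\beta$ but not its limiting constant. Theorem~\ref{thm:size}(b) gives no explicit rate in $\delta$. All memory in our model resides in the users' own chains, so a front that reaches one site some hours after another is not represented. Finally, like \cite{DNK}, we ignore transmission limits, which matter most for the widely spread arrays that benefit most from sharing.

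\end{document}
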